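# A Short Proof of the GCV Theorem for Wavelet Shrinkage in Nonparametric Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Huang and Lin (2002) stated that generalized cross-validation (GCV) selects a level independent BLUPWAVE threshold whose loss is almost surely asymptotic to the smallest loss. This article gives a short proof under their hypotheses: Gaussian noise, a Sobolev signal, a growing primary resolution level, and growth conditions on the threshold. The proof rests on one lemma, obtained from a change of variables in a normal integral, and one algebraic identity. As in the original argument, the growth conditions are required of the two thresholds being compared. They hold automatically when the search range has a suitable lower endpoint. We also show that the conclusion is false for an unrestricted search.

**Key words and phrases.** BLUPWAVE, generalized cross-validation, nonnegative garrote, Stein's identity, strong consistency, wavelet shrinkage.

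## 1. Introduction

Wavelet denoising removes the small empirical coefficients of a signal and retains or shrinks the large ones. The best known rules are hard and soft thresholding (Donoho and Johnstone, 1994). Huang and Lu (2000) derived an intermediate rule, BLUPWAVE, from best linear unbiased prediction in a nonparametric mixed-effects model. Its shrinkage function is that of the nonnegative garrote (Breiman, 1995; Gao, 1998). Each of these rules requires a threshold.

Generalized cross-validation (Craven and Wahba, 1979) chooses such a parameter without knowledge of the noise variance. Li (1985, 1986 and 1987) related it to Stein's unbiased risk estimate and proved its optimality for classes of linear estimators. Soft thresholding was treated by Jansen, Malfait and Bultheel (1997), and sparse variable selection by Jansen (2015). For BLUPWAVE, the almost sure optimality of GCV is the main theorem of Lu, Huang and Lin (2002), hereafter LHL. Theirs is the only earlier argument known to us. It passes through five lemmas, which bound the exceedance probabilities, the number of surviving coefficients, the degrees of freedom, a cross term and a remainder. Its bounds for the degrees of freedom and the cross term are powers of the threshold, and such bounds need not be small relative to the loss when the threshold grows slowly.

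In this article the cross term and the degrees of freedom are made to cancel. One lemma measures the cancellation, and one identity then shows that a rescaled and shifted GCV score is asymptotic to the loss. We assume Gaussian noise, a Sobolev signal and the growth conditions of LHL, as set out in Section 3.1.

The plan of comparing GCV with the loss in relative error is Li's. The cancellation in the mean is Stein's (1981) identity, and its second moment is studied by Bellec and Zhang (2021). Our lemma uses an exponential form, which is the one dimensional case of the Gaussian change of variables formula (Ramer, 1974). Chen, Chewi, Lu and Zhang (2026, Appendix B) also derive tail bounds for Stein's statistic from that formula. We prove the form needed here directly.

## 2. BLUPWAVE

A signal $f$ is observed with noise at $n=2^{m+1}$ equally spaced points of $[a,b]$. After an orthogonal wavelet transform, the data are

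$$
w_i=u_i+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}
$$

where the $\epsilon_i$ are iid $N(0,\sigma^2)$. We hold $f$ fixed. If it contains random effects independent of the noise, the results apply conditionally on $f$. No relation between the errors at different sample sizes is assumed.

Let $j=j(n)\le m$ be the primary resolution level, and put $J=2^j$ and $N=n-J\ge n/2$. The BLUPWAVE estimator is

$$
\hat u_{\lambda,i}=
\begin{cases}
w_i, & i\le J,\\[2pt]
\left(1-n\lambda/w_i^2\right)_+w_i, & i>J.
\end{cases} \tag{2}
$$

## 3. The generalized cross-validation method

**3.1. GCV for level independent thresholding.** The loss and the GCV score are

$$
R_n(\lambda)=\frac1n\|\hat u_\lambda-u\|_2^2,\qquad
GCV_n(\lambda)=\frac{n^{-1}\|\hat u_\lambda-w\|_2^2}{\left(1-n^{-1}\sum_{i=1}^n\partial\hat u_{\lambda,i}/\partial w_i\right)^2}.
$$

The score is taken to be $+\infty$ where its denominator vanishes. The hypotheses of LHL are the following.

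**Assumption 1** *The signal belongs to the Sobolev space $W_2^s[a,b]$ for some $s>0$, and the wavelet has more than $s$ vanishing moments.*

**Assumption 2** *As $n\to\infty$, we have $j\to\infty$, $\lambda\to0$ and $n\lambda\to\infty$.*

**Assumption 3** *As $n\to\infty$, we have $2^{2js}\lambda\to\infty$.*

As in LHL, the numbers $u_i/\sqrt n$ with $i>J$ are identified with the wavelet coefficients $\langle f,\psi_{\ell,k}\rangle$ at levels $j\le\ell\le m$. Under Assumption 1, the Sobolev characterization (Mallat, 1989) gives $\sum_{\ell,k}2^{2\ell s}|\langle f,\psi_{\ell,k}\rangle|^2<\infty$. Hence, as $j\to\infty$,

$$
U:=\sum_{i>J}u_i^2=o\left(nJ^{-2s}\right). \tag{3}
$$

This is our only use of Assumption 1.

Call a sequence $\lambda_n$, which may depend on the data, *admissible* if $n\lambda_n\to\infty$ and $2^{2js}\lambda_n\to\infty$ almost surely. These are the conditions that Assumptions 2 and 3 place on $\lambda$, except that $\lambda\to0$ is not needed.

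**Theorem 1 (GCV Theorem)** *Suppose that Assumption 1 holds and $j\to\infty$. Let $\hat\lambda_n$ and $\lambda_n^*$ minimize $GCV_n$ and $R_n$, respectively, over a common set $\Lambda_n\subset[0,\infty)$. If both sequences are admissible, then*

$$
\lim_{n\to\infty}\frac{R_n(\hat\lambda_n)}{R_n(\lambda_n^*)}=1\quad a.s.
$$

LHL write both minima over $\lambda\ge0$ and then apply their lemmas, and thus Assumptions 2 and 3, at the two minimizers. Theorem 1 contains that statement. It also covers every grid or interval $\Lambda_n$ whose lower endpoints are admissible, with no further condition on the minimizers. One might instead read their theorem as placing no condition on $\hat\lambda_n$. That reading is false, as Section 3.3 shows.

Their second theorem follows from the same bounds.

**Theorem 2** *Suppose that Assumption 1 holds and $j\to\infty$. For admissible $\lambda_n$, almost surely,*

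$$
R_n(\lambda_n)=\sigma^2J/n+o(1),\qquad GCV_n(\lambda_n)=\frac{\sigma^2}{1-J/n}+o(1).
$$

*In particular, $GCV_n(\lambda_n)-R_n(\lambda_n)\to\sigma^2$ if and only if $J=o(n)$.*

The condition $J=o(n)$ is tacit in Theorem 2 of LHL. Theorem 1 does not need it.

**3.2. Proofs for Theorem 1 and Theorem 2.** Dividing $w$ by $\sigma$ and $\lambda$ by $\sigma^2$, we may take $\sigma=1$. Write $t=n\lambda$ and $L=\log n$. Unmarked sums run over $J<i\le n$. For these indices, let

$$
g_i=\left(w_i-\frac t{w_i}\right)I(w_i^2>t),\qquad
g_i'=\left(1+\frac t{w_i^2}\right)I(w_i^2>t)\in[0,2]
$$

be the estimate (2) and its derivative in $w_i$. Set

$$
Z=\sum_{i\le J}\epsilon_i^2,\quad S=\sum w_i^2,\quad Q=\sum g_i^2,\quad
B=\sum w_ig_i=\sum(w_i^2-t)_+,\quad D=\sum g_i'.
$$

Of these, only $Q$, $B$ and $D$ depend on $t$. By definition,

$$
nR_n(\lambda)=Z+U+Q-2\sum u_ig_i,\qquad
G:=\frac{N^2}{n}\,GCV_n(\lambda)=\frac{S-2B+Q}{(1-D/N)^2}. \tag{4}
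$$

Almost surely, for all large $n$,

$$
\max_i|\epsilon_i|\le2\sqrt L,\qquad \sum\epsilon_i^4\le4n,\qquad
|Z-J|\le L\sqrt J,\qquad \Big|\sum\epsilon_i^2-N\Big|\le L\sqrt n. \tag{5}
$$

Indeed, the normal tail bound and Chebyshev's inequality give failure probabilities $O(L^{-2})$. These are summable over $n=2^{m+1}$, so the Borel–Cantelli lemma applies.

**Lemma 1** *Almost surely, for all large $n$ and all $t\in[1,n]$,*

$$
|B-D|\le\frac{Q+2D}{L^2}+L^2(4L+U). \tag{6}
$$

**Proof:** Fix $t$, and let $\theta=\pm L^{-2}$ with $n$ so large that $|\theta|\le1/4$. The map $\epsilon_i\mapsto\epsilon_i-\theta g_i$ is a continuous, piecewise smooth bijection of the line, with derivative $1-\theta g_i'\ge1/2$. Substituting it in the integral of the standard normal density gives

$$
E\left[(1-\theta g_i')\exp\left(\theta\epsilon_ig_i-\theta^2g_i^2/2\right)\right]=1.
$$

Now $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$, and $(g_i')^2\le2g_i'$. Multiplying over $i$, we get

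$$
E\exp\left\{\theta\Big(\sum\epsilon_ig_i-D\Big)-\theta^2(Q/2+2D)\right\}\le1.
$$

By Markov's inequality, the exponent exceeds $3L$ with probability at most $n^{-3}$. Apply this with both signs of $\theta$ at each of the at most $n^2$ multiples of $1/n$ in $[1,n]$. Almost surely, for large $n$, all these grid points satisfy

$$
\Big|\sum\epsilon_ig_i-D\Big|\le\frac{Q/2+2D}{L^2}+3L^3.
$$

Since $|B-\sum\epsilon_ig_i|=|\sum u_ig_i|\le Q/(2L^2)+L^2U/2$, inequality (6) holds on the grid with $3L$ in place of $4L$.

Raising $t\ge1$ by at most $1/n$ changes $B$ by at most $1$ and $Q$ by at most $2$, and cannot increase $D$ by more than $1$. For a general $t$, take the upper bound on $(1-2/L^2)D$ from the grid point to its left, and the lower bound on $(1+2/L^2)D$ from the grid point to its right. The cost is $O(1)$, which the spare $L^3$ absorbs. □

**Proof for the GCV Theorem:** Work on the event of probability one where (5) and (6) hold for large $n$. We claim that, along every admissible sequence,

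$$
G-S+Z+U=(1+o(1))\,nR_n(\lambda). \tag{7}
$$

The left side is an increasing function of $GCV_n(\lambda)$, and $S,Z,U$ do not involve $\lambda$. So (7), applied to both minimizers, gives $R_n(\hat\lambda_n)\le(1+o(1))R_n(\lambda_n^*)$. As $R_n(\hat\lambda_n)\ge R_n(\lambda_n^*)>0$, this proves the theorem.

It remains to prove (7). By (3) and admissibility, $U\le t/9$ for large $n$. Hence $|u_i|\le\sqrt t/3$ for $i>J$, and

$$
w_i^2>t\quad\Longrightarrow\quad|\epsilon_i|\ge\tfrac23|w_i|>\tfrac23\sqrt t. \tag{8}
$$

If $t\ge9L$, then (5) and (8) show that every $g_i$ and $g_i'$ is zero. In this case $G-S+Z+U=Z+U=nR_n(\lambda)$ exactly.

Consider now those $n$ for which $t<9L$, and put $H=Z+Q$. Here $U\le L$, and admissibility gives $J^{2s}\ge n/t>n/(9L)$. Thus $J$ exceeds a fixed positive power of $n$, and by (5) every fixed power of $L$ is $o(H)$. From (4), the Cauchy–Schwarz inequality and Lemma 1,

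$$
nR_n(\lambda)=H+o(H),\qquad |B-D|\le 2D/L^2+o(H). \tag{9}
$$

We next show that

$$
D=O(n/t^2)\qquad\text{and}\qquad D=O(tH). \tag{10}
$$

The first bound holds because, by (5) and (8), only $O(n/t^2)$ coefficients satisfy $w_i^2>t$. For the second, take such a coefficient and let $y=w_ig_i=w_i^2-t$. If $y\le1/2$, then $y\le g_i'/2$. If $y>1/2$, then $y=(1+t/y)g_i^2\le3tg_i^2$. Summing gives $B\le D/2+3tQ$, and (9) then yields $D=O(tH)$.

Finally, (4) gives the identity

$$
\left(1-\frac DN\right)^2(G-S)=Q+2(D-B)+2D\left(\frac SN-1\right)-\frac{SD^2}{N^2}. \tag{11}
$$

By (5) and $U\le L$, we have $S=N+O(L\sqrt n)$. By (9) and (10), the last three terms of (11) are therefore, in order,

$$
O(tH/L^2)+o(H),\qquad O(tHL/\sqrt n),\qquad O(H/t).
$$

Each is $o(H)$, since $t\to\infty$ and $t<9L$. Also $D/N\to0$ by (10). Hence $G-S=Q+o(H)$, and both sides of (7) equal $H+o(H)$. □

**Proof for Theorem 2:** By (5) and (8), $\sum w_i^4I(w_i^2>t)=O(n)$. Hence $D=O(n/t^2)$ and $0\le Q\le B=O(n/t)$, so all three are $o(n)$. By (3) and (5), $U=o(n)$, $S=N+o(n)$ and $Z=J+o(n)$. Substitute these in (4). □

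**3.3. Thresholds near zero.** The behavior of GCV at small thresholds is known to need separate attention (Jansen, 2015). For BLUPWAVE it defeats an unrestricted search.

**Proposition 1** *Suppose that Assumption 1 holds, $j\to\infty$ and $J=o(n)$. If $\tilde\lambda_n$ minimizes $GCV_n$ over all $\lambda\ge0$, exactly or to within $o(1)$, then almost surely*

$$
R_n(\tilde\lambda_n)\to\sigma^2,\qquad\text{whereas}\qquad\inf_{\lambda\ge0}R_n(\lambda)\to0.
$$

**Proof:** Take $\sigma=1$. For $0<t<\min_{i>J}w_i^2$, direct substitution gives

$$
GCV_n(\lambda)=\frac{n}{\sum w_i^{-2}}\le n\min_{i>J}w_i^2.
$$

Since $U=o(n)$, at least $n/4$ indices $i>J$ have $|u_i|\le1$ for large $n$. For each of them, $|w_i|\le n^{-2/3}$ has probability at least $cn^{-2/3}$, with an absolute constant $c>0$. By independence, $\min_{i>J}|w_i|\le n^{-2/3}$ except with the summable probability $\exp(-cn^{1/3}/4)$. Thus $GCV_n(\tilde\lambda_n)\to0$ a.s.

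Because $0\le D\le2N$, the denominator $(N-D)^2/n^2$ of the score is at most $1$. It follows that $n^{-1}\|\hat u_{\tilde\lambda_n}-w\|_2^2\to0$. By (5), $n^{-1}\|w-u\|_2^2\to1$, so $R_n(\tilde\lambda_n)\to1$. On the other hand, a sufficiently large $\lambda$ has loss $(Z+U)/n\to0$. □

By Theorem 2, such a sequence $\tilde\lambda_n$ is not admissible. Assumptions 2 and 3 must therefore be enforced through the search range.

## 4. Concluding discussion

Under Assumptions 1–3 there are two regimes. A threshold $n\lambda\ge9\sigma^2\log n$ removes every detail coefficient, and nothing remains to be estimated. A smaller threshold forces $2^j$ to be at least a power of $n$. The loss then dominates all logarithmic errors, and Lemma 1 with identity (11) completes the argument.

The restriction on the search has no asymptotic cost at the usual resolution levels. Suppose that Assumption 1 holds, $2^j\ge cn^{1/(2s+1)}$ for some $c>0$, and $\Lambda_n=[\underline\lambda_n,\infty)$ with $\underline\lambda_n$ admissible. Then (3) and (5) give $U=o(Z)$ a.s. Every $\lambda\ge0$ has $nR_n(\lambda)\ge Z$, while large $\lambda$ has $nR_n(\lambda)=Z+U$. In this case Theorem 1 yields

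$$
\lim_{n\to\infty}\frac{R_n(\hat\lambda_n)}{\inf_{\lambda\ge0}R_n(\lambda)}=1\quad a.s.
$$

Like the theorems of LHL, these results concern a single threshold and a prescribed primary resolution level.
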